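# Exact Revenue-Utility Assortment Optimization with Totally Unimodular Constraints: NP-Hard, but Polynomial for Most Tradeoff Weights

Claude

*Autonomous unpublished manuscript*

We study the problem of maximizing expected revenue plus $\lambda$ times expected utility under the multinomial logit model, with $n$ products and $m$ totally unimodular constraints. Sumida et al. (2021) solve this problem by enumerating $L\le (m+n)^{1+m}$ candidate assortments, and they leave its complexity open. We give an exact algorithm whose dependence on $L$ is logarithmic for most weights. For every instance and every $\delta\in(0,1]$, it uses $O(\Delta+\sqrt{\Delta/\delta}\,\log(2L/\delta))$ candidates, provided that $\log\lambda$ lies outside an instance-dependent set of measure at most $\delta$. Here $\Delta\le 2n+1$, and $\Delta$ is bounded when the no-purchase probability is bounded away from zero. For small $\delta$ and many candidates, this bound is tight among algorithms that observe only the revenues and utilities of the candidates they generate. For rational data and every $\lambda>0$, we also find an exactly optimal assortment for some weight in $[\lambda,(1+\delta)\lambda]$, deterministically and in time polynomial in the input size and $1/\delta$. Lastly, we show that the problem is NP-hard for a prescribed weight, so the exceptional weights cannot be removed unless P = NP.

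*Key words:* choice modeling, multinomial logit, revenue-utility tradeoff, totally unimodular constraints, computational complexity

## 1. Introduction

An assortment determines both what a firm earns and how well its customers are served. Under the multinomial logit model, either goal alone is easy to optimize, even under totally unimodular constraints. A weighted sum of the two is harder to handle, because it combines a ratio with a logarithm.

Sumida et al. (2021) introduce this revenue-utility problem, with a weight of one on the expected revenue and a weight of $\lambda$ on the expected utility. Their main result (Theorems 4.1 and 4.2) is that a parametric linear program (LP) generates $L\le(m+n)^{1+m}$ candidate assortments, one of which is optimal. They also give two pseudo-polynomial bounds on $L$ and an approximation scheme. None of the bounds on $L$ is polynomial in the input size, and they ask for the complexity of the problem. We answer this question, and we show that for most weights very few candidates are needed.

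**Main Contributions:** Let $K\le\min\{L,2^n\}$ be the number of linear pieces of the optimal value as a function of $\lambda$. Let $D=1+\lfloor\log_2(1/\pi_0)\rfloor$, where $\pi_0$ is the smallest no-purchase probability of a feasible assortment, and let $\Delta=\min\{D,2n+1\}$. The *logarithmic measure* of a set $E$ of weights is $\int_E d\lambda/\lambda$.

*Fewer candidate assortments.* We give a deterministic algorithm that returns an optimal assortment for every $\lambda>0$. For every $\delta\in(0,1]$, outside an instance-dependent set of weights of logarithmic measure at most $\delta$, it generates at most
$$2\Delta+18\sqrt{\Delta/\delta}\;\lceil\log_2(40K/\delta)\rceil$$
candidates, each through one LP (Theorem 4.1). For fixed $\delta$ and $D$, each of the three bounds of Sumida et al. is therefore replaced by its logarithm. In particular, $(m+n)^{1+m}$ becomes $O(m\log(m+n))$. For fixed $\delta$ and arbitrary data, the count is $O(n^{3/2})$. Unlike their candidates, ours depend on $\lambda$.

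*Guarantees for every weight.* For rational data and any $\lambda>0$, we find an assortment that is exactly optimal for a weight in $[\lambda,(1+\delta)\lambda]$, in time polynomial in the input size and $1/\delta$ (Theorem 5.1). We also reduce the number of candidates in the approximation scheme of Sumida et al. to the order of its square root (Proposition 5.2).

*A matching lower bound.* Consider algorithms that observe only the revenues and utilities of the candidates they generate. When $\delta$ is at most a small multiple of $1/D$ and $K$ is at least a multiple of $D/\delta$, these algorithms need $\Omega(\sqrt{D/\delta}\,\log K)$ candidates in the worst case, even if they may exclude weights of logarithmic measure $\delta$ (Theorem 6.1).

*Computational complexity.* The problem is NP-hard, even if $\lambda=1$, $D=2$ and each constraint allows at most two out of three products (Theorem 7.1). Under the exponential time hypothesis, the running time in Theorem 5.1 must contain a positive power of $1/\delta$.

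**Related Literature:** The closest work is Sumida et al. (2021). We use their idea of adding a common constant to all revenues, as well as their LP for maximizing expected revenue. Their method enumerates the breakpoints of a parametric problem. Such problems can have exponentially many breakpoints (Carstensen 1983); Nemesch et al. (2025) give a survey.

The objective depends on the assortment through two linear functions, so the problem belongs to low-rank nonconvex optimization. Vavasis (1992) and Goyal and Ravi (2013) give approximation schemes in this area, and the former already has a square-root dependence on the accuracy. Pardalos and Vavasis (1991) and Matsui (1996) prove hardness for low-rank objectives over general polytopes. Our reduction borrows their device of placing geometrically growing weights inside one quadratic term, but it must also keep the constraints totally unimodular.

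Smoothed analysis gives exact algorithms after a random rotation of a low-rank objective (Kelner and Nikolova 2007) or an independent perturbation of all its coefficients (Beier and Vöcking 2006). We leave the revenues, preference weights and constraints untouched and vary one scalar, so the collection of Sumida et al. does not shrink at all. Returning an exact optimum of a nearby instance, as in Theorem 5.1, is the idea behind certified algorithms (Makarychev and Makarychev 2020).

Our main algorithm is branch and bound with a second-order bound. Such methods are known to be efficient near a nondegenerate optimum of a smooth function (Du and Kearfott 1994, Dym 2020). We obtain a quantitative substitute for nondegeneracy from the classical Hardy–Littlewood maximal inequality.

**Organization:** Section 2 formulates the problem, and Section 3 collects properties of adjusted revenues. Section 4 gives the algorithm and the main theorem. Section 5 gives guarantees that hold for every weight. Sections 6 and 7 prove the lower bound and the hardness result. Section 8 concludes.

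## 2. Problem Formulation

Product $i\in\{1,\dots,n\}$ has revenue $r_i\ge0$ and preference weight $v_i>0$. The no-purchase option has preference weight $v_0>0$. The feasible assortments form the set $\mathcal F=\{\boldsymbol x\in\{0,1\}^n:\mathbf A\boldsymbol x\le\boldsymbol b\}$, where $\mathbf A$ is totally unimodular with $m\ge1$ rows and $\boldsymbol b$ is integral. We assume that $\mathcal F$ contains a nonzero vector. With $V(\boldsymbol x)=\sum_i v_ix_i/v_0$, the no-purchase probability is $1/(1+V(\boldsymbol x))$, and the expected revenue and net expected utility are
$$\mathsf{Rev}(\boldsymbol x;\boldsymbol r)=\frac{\sum_i r_iv_ix_i}{v_0+\sum_i v_ix_i},\qquad \mathsf{Util}(\boldsymbol x)=\log(1+V(\boldsymbol x)).$$
Logarithms are natural unless a base is shown. For $\lambda>0$, we want to solve
$$Z_\lambda=\max_{\boldsymbol x\in\mathcal F}\mathsf{Obj}_\lambda(\boldsymbol x),\qquad \mathsf{Obj}_\lambda(\boldsymbol x)=\mathsf{Rev}(\boldsymbol x;\boldsymbol r)+\lambda\,\mathsf{Util}(\boldsymbol x).\tag{Revenue-Utility}$$

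We use two results of Sumida et al. (2021).

- By their Theorem 6.1, a maximizer of the expected revenue over $\mathcal F$ can be obtained from one LP with $n+1$ variables and $n+m+1$ constraints.
- By their Theorems 4.1 and 4.2, maximizing $\sum_i(r_i-\gamma)v_ix_i$ over $\mathcal F$ for all $\gamma\in\mathbb R$ yields $L\le(m+n)^{1+m}$ assortments that include an optimal solution for every $\lambda$. If all $v_i$ and $r_iv_i$ are integers, then also $L\le\min\{1+n\max_iv_i,\ 2+2n\max_ir_iv_i\}$.

The function $\lambda\mapsto Z_\lambda$ is convex and piecewise linear, and $K$ is its number of pieces on $(0,\infty)$. Different pieces require different assortments, so $K\le\min\{L,2^n\}$. Lastly, one LP computes $\overline V=\max_{\boldsymbol x\in\mathcal F}V(\boldsymbol x)$, and we set
$$D=1+\lfloor\log_2(1+\overline V)\rfloor,\qquad \Delta=\min\{D,\,2n+1\}.$$
Thus $1\le 1+V(\boldsymbol x)<2^D$ on $\mathcal F$. We write $|I|$ for the Lebesgue measure of $I\subseteq\mathbb R$.

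## 3. Properties of Adjusted Revenues

Fix $\lambda>0$ and let $\boldsymbol e$ be the vector of ones. For $a>0$, the *candidate assortment* $\boldsymbol x(a)$ is a maximizer of $\mathsf{Rev}(\boldsymbol x;\boldsymbol r+\lambda a\boldsymbol e)$ over $\mathcal F$, with ties broken arbitrarily. We count candidates with repetition, so each one stands for one LP.

Let $\psi(d)=e^d-1-d$. This function is convex, and Taylor's theorem gives
$$\psi(d)\ge\tfrac13\min\{d^2,1\}\ \text{ for all } d,\qquad \psi(d)\le d^2\ \text{ for } |d|\le1,\qquad \psi(d)\le\tfrac12d^2\ \text{ for } d\le0.\tag{1}$$
Define
$$h(a,\boldsymbol x)=\mathsf{Obj}_\lambda(\boldsymbol x)-\lambda\,\psi(\log a-\mathsf{Util}(\boldsymbol x)),\qquad H(a)=\max_{\boldsymbol x\in\mathcal F}h(a,\boldsymbol x).$$
The next lemma restates the lower bound in Section 3 of Sumida et al. (2021), with its gap made explicit.

**Lemma 3.1 (Exact Gap)** *We have $H(a)=h(a,\boldsymbol x(a))$. Hence, for any optimal assortment $\boldsymbol x^*$,*
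$$Z_\lambda-\lambda\,\psi(\log a-\mathsf{Util}(\boldsymbol x^*))\le H(a)\le\mathsf{Obj}_\lambda(\boldsymbol x(a))\le Z_\lambda .$$

*Proof:* Expanding $\psi$ gives
$$h(a,\boldsymbol x)=\mathsf{Rev}(\boldsymbol x;\boldsymbol r)-\frac{\lambda a}{1+V(\boldsymbol x)}+\lambda(1+\log a).\tag{2}$$
The first two terms sum to $\mathsf{Rev}(\boldsymbol x;\boldsymbol r+\lambda a\boldsymbol e)-\lambda a$, so $\boldsymbol x(a)$ maximizes $h(a,\cdot)$. The inequalities follow from $H(a)\ge h(a,\boldsymbol x^*)$ and $\psi\ge0$. ■

In the next lemma, we control $H$ on an interval using only the endpoints.

**Lemma 3.2 (Interpolation)** *Let $0<a\le c\le a'$. Then*
$$H(c)\le\max\{H(a),H(a')\}+\frac{\lambda(a'-a)^2}{8a^2}.$$
*Moreover, if $\mathsf{Util}(\boldsymbol x(a))=\mathsf{Util}(\boldsymbol x(a'))$, then $H(c)=h(c,\boldsymbol x(a))$.*

*Proof:* By (2), the second derivative of $h(\cdot,\boldsymbol x)$ is at least $-\lambda/a^2$ on $[a,a']$. Thus $h(c,\boldsymbol x)-\lambda(c-a)(a'-c)/(2a^2)$ is convex in $c$ and is largest at an endpoint. Since $(c-a)(a'-c)\le(a'-a)^2/4$, the first claim follows.

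Also by (2), the difference $h(c,\boldsymbol x)-h(c,\boldsymbol y)$ is affine in $c$, and it is constant if $V(\boldsymbol x)=V(\boldsymbol y)$. Under the hypothesis of the second claim, $\boldsymbol x(a)$ is therefore a maximizer at both $a$ and $a'$, and hence at every point between them. ■

The last lemma of this section compares solutions for two different weights.

**Lemma 3.3 (Sensitivity)** *If $\boldsymbol x\in\mathcal F$ satisfies $\mathsf{Obj}_\lambda(\boldsymbol x)\ge Z_\lambda-\epsilon$ and $\boldsymbol y$ is optimal for the weight $\lambda'$, then*
$$(\lambda'-\lambda)\,(\mathsf{Util}(\boldsymbol x)-\mathsf{Util}(\boldsymbol y))\le\epsilon.$$

*Proof:* Add $\mathsf{Obj}_{\lambda'}(\boldsymbol x)-\mathsf{Obj}_{\lambda'}(\boldsymbol y)\le0$ and $\mathsf{Obj}_\lambda(\boldsymbol y)-\mathsf{Obj}_\lambda(\boldsymbol x)\le\epsilon$. ■

## 4. Constructing Candidate Assortments Adaptively

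By Lemma 3.1, the candidate at $a=1+V(\boldsymbol x^*)$ is optimal. We first cover the possible values of $1+V(\boldsymbol x)$ by a few intervals.

Index the products so that $v_1\le\dots\le v_n$, and let $\sigma_i=1+\sum_{j=1}^i v_j/v_0$, with $\sigma_0=1$. For $\boldsymbol x\ne\boldsymbol 0$, let $i$ satisfy $\sigma_{i-1}<1+V(\boldsymbol x)\le\sigma_i$. Then $\boldsymbol x$ offers a product with index at least $i$, so $1+V(\boldsymbol x)>v_i/v_0$. Adding the two strict inequalities gives $1+V(\boldsymbol x)\in[\sigma_i/2,\sigma_i]$.

Let $\mathcal J$ be the set of $j\in\{0,\dots,D-1\}$ such that $[2^j,2^{j+1})$ meets $\{1\}\cup\bigcup_{i=1}^n[\sigma_i/2,\sigma_i]$. This set has at most $\Delta$ elements, and its intervals cover $1+V(\boldsymbol x)$ for every $\boldsymbol x\in\mathcal F$. Our algorithm is as follows.

**Initialization:** Set $\mathcal A_0=\{[2^j,2^{j+1}]:j\in\mathcal J\}$.

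**Round $k=0,1,2,\dots$:** Let $\omega_k=2^{-k}$. Compute $\boldsymbol x(a)$ and $H(a)$ at each new endpoint $a$ of an interval in $\mathcal A_k$. Let $B_k$ be the largest objective value of any candidate so far. Discard each $[a,a']\in\mathcal A_k$ that satisfies

1. $\mathsf{Util}(\boldsymbol x(a))=\mathsf{Util}(\boldsymbol x(a'))$, or
2. $\max\{H(a),H(a')\}+\lambda\omega_k^2/8<B_k$.

Split each remaining interval at its midpoint. The halves form $\mathcal A_{k+1}$.

**Output:** When no interval remains, return the best candidate.

The algorithm does not use $\delta$ or $K$. Let $N(\lambda)$ be the number of candidates it generates. The next theorem is our main result.

**Theorem 4.1 (Number of Candidate Assortments)** *For every $\lambda>0$, the algorithm stops and returns an optimal solution to the* Revenue-Utility *problem. For every instance and every $\delta\in(0,1]$, there is a set $E_\delta\subset(0,\infty)$ of logarithmic measure at most $\delta$ such that*
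$$N(\lambda)\le2\Delta+18\sqrt{\Delta/\delta}\;\big\lceil\log_2(40K/\delta)\big\rceil\qquad\text{for all }\lambda\notin E_\delta .$$

We prove the theorem through three lemmas. Each $[a,a']\in\mathcal A_k$ has length $2^j\omega_k$ and lies in $[2^j,2^{j+1}]$ for some $j\in\mathcal J$. Therefore,
$$\frac{\omega_k}2\le\frac{a'-a}{a'}\le\log\frac{a'}a\le\frac{a'-a}{a}\le\omega_k.\tag{3}$$

**Lemma 4.2 (Correctness)** *The algorithm stops with an optimal assortment. Each interval split in round $k$ has an endpoint $c$ with $H(c)\ge Z_\lambda-\lambda\omega_k^2/4$.*

*Proof:* Let $\boldsymbol x^*$ be optimal and $a^*=1+V(\boldsymbol x^*)$, so that $H(a^*)=Z_\lambda$. Suppose that $[a,a']\in\mathcal A_k$ contains $a^*$. By Lemmas 3.1 and 3.2 and (3),
$$B_k\ge\max\{H(a),H(a')\}\ge Z_\lambda-\lambda\omega_k^2/8 .$$
Since $B_k\le Z_\lambda$, rule 2 does not discard this interval. If rule 1 discards it, then Lemma 3.2 gives $\mathsf{Obj}_\lambda(\boldsymbol x(a))\ge h(a^*,\boldsymbol x(a))=Z_\lambda$.

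Some interval in $\mathcal A_0$ contains $a^*$. Thus, in each round, either an interval contains $a^*$ or an optimal assortment has already been found. It follows that the output is optimal and that $B_k\ge Z_\lambda-\lambda\omega_k^2/8$ in every round. A split interval fails the test in rule 2, which gives the claim about its endpoints.

Suppose that the algorithm never stops. Then a subsequence of split intervals shrinks to a point $c$, and $H(c)=Z_\lambda$ by continuity. Every maximizer $\boldsymbol x$ of $h(c,\cdot)$ then has $\psi(\log c-\mathsf{Util}(\boldsymbol x))=0$, so its utility is $\log c$. Since $\mathcal F$ is finite, every maximizer at a point close enough to $c$ is also a maximizer at $c$. Rule 1 therefore discards the late intervals of the subsequence, a contradiction. ■

In the next lemma, we locate the split intervals using the optimal solutions for nearby weights.

**Lemma 4.3 (Localization)** *Let $\eta\in(0,1]$, and let $\boldsymbol x^-$ and $\boldsymbol x^+$ be optimal for $\lambda e^{-\eta}$ and $\lambda e^{\eta}$. If $[a,a']$ is split in round $k$, then*
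$$[\log a,\log a']\subseteq\Big[\mathsf{Util}(\boldsymbol x^-)-\frac{\omega_k^2}{2\eta}-2\omega_k,\ \ \mathsf{Util}(\boldsymbol x^+)+\frac{\omega_k^2}{2\eta}+2\omega_k\Big].$$

*Proof:* Let $c$ be the endpoint in Lemma 4.2 and let $\boldsymbol x=\boldsymbol x(c)$. By the definition of $h$,
$$\mathsf{Obj}_\lambda(\boldsymbol x)\ge Z_\lambda-\lambda\omega_k^2/4,\qquad \psi(\log c-\mathsf{Util}(\boldsymbol x))\le\omega_k^2/4 .$$
Since $|\lambda e^{\pm\eta}-\lambda|\ge\lambda\eta/2$, the first inequality and Lemma 3.3 give
$$\mathsf{Util}(\boldsymbol x^-)-\frac{\omega_k^2}{2\eta}\le\mathsf{Util}(\boldsymbol x)\le\mathsf{Util}(\boldsymbol x^+)+\frac{\omega_k^2}{2\eta}.$$
The second inequality and (1) give $|\log c-\mathsf{Util}(\boldsymbol x)|\le\omega_k$. By (3), every point of $[\log a,\log a']$ is within $\omega_k$ of $\log c$. ■

Thus, many intervals survive only if the optimal utility changes quickly near $\lambda$. The optimal utility is monotone in the weight, so it cannot change quickly near most weights. We now make this statement hold at all scales at once.

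Let $u_1<\dots<u_K$ be the slopes of $\lambda\mapsto Z_\lambda$, and let $\lambda_1<\dots<\lambda_{K-1}$ be its breakpoints. The slope $u_q$ is the utility of any assortment that is optimal throughout piece $q$. Put
$$G=\bigcup_{j\in\mathcal J}[\,j\log2,\ (j+1)\log2\,].$$
Let $\mu$ be the measure on $\mathbb R$ that places mass $|G\cap[u_q,u_{q+1}]|$ at $\log\lambda_q$ for each $q$. Its total mass is at most $\Delta\log2$.

**Lemma 4.4 (Exceptional Weights)** *Let $\delta\in(0,1]$, $M=6\Delta/\delta$ and $\theta=\delta/(4K)$. There is a set $E_\delta$ of logarithmic measure at most $\delta$ such that every $\lambda\notin E_\delta$ satisfies*

*(a) $\mu\big((\log\lambda-\eta,\log\lambda+\eta)\big)\le M\eta$ for all $\eta>0$, and*

*(b) $|\log\lambda-\log\lambda_q|\ge\theta$ for all $q$.*

*Proof:* Let $O_1$ be the union of all open intervals $I$ with $\mu(I)>M|I|/2$. Any compact subset of $O_1$ is covered by finitely many of these intervals. In a minimal such cover, no point lies in three intervals. Hence the compact set has measure at most
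$$\sum_I|I|\le\frac2M\sum_I\mu(I)\le\frac{4\Delta\log2}{M}\le\frac\delta2 .$$
Since $O_1$ is open, we get $|O_1|\le\delta/2$. The set $O_2=\bigcup_q(\log\lambda_q-\theta,\log\lambda_q+\theta)$ has measure at most $2K\theta=\delta/2$. Take $E_\delta=\{\lambda:\log\lambda\in O_1\cup O_2\}$. ■

**Proof of Theorem 4.1:** The first statement is part of Lemma 4.2. Fix $\lambda\notin E_\delta$. Round zero uses at most $2\Delta$ candidates, and each split adds one. We bound the number of splits per round and then the number of rounds.

Consider round $k$ and set $\eta=\omega_k/\sqrt M\le1$. Choose $\boldsymbol x^-$ optimal on the piece immediately to the right of $\lambda e^{-\eta}$, and $\boldsymbol x^+$ optimal on the piece immediately to the left of $\lambda e^{\eta}$. By the definition of $\mu$ and Lemma 4.4(a),
$$\big|G\cap[\mathsf{Util}(\boldsymbol x^-),\mathsf{Util}(\boldsymbol x^+)]\big|=\mu\big((\log\lambda-\eta,\log\lambda+\eta)\big)\le\omega_k\sqrt M .$$
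The logarithmic images of the split intervals lie in $G$ and have disjoint interiors. By Lemma 4.3, their total length is at most
$$\omega_k\sqrt M+\frac{\omega_k^2}{\eta}+4\omega_k=(2\sqrt M+4)\,\omega_k .$$
Each has length at least $\omega_k/2$ by (3). Thus at most $4\sqrt M+8\le18\sqrt{\Delta/\delta}$ intervals are split in any round.

Next, let $\boldsymbol x^*$ be optimal for $\lambda$ and let $u^*=\mathsf{Util}(\boldsymbol x^*)$. By Lemma 4.4(b), $\boldsymbol x^*$ is also optimal for $\lambda e^{-\theta}$ and $\lambda e^{\theta}$. Using Lemma 3.3 with these two weights, we get
$$Z_\lambda-\mathsf{Obj}_\lambda(\boldsymbol x)\ge\frac{\lambda\theta}2\,|\mathsf{Util}(\boldsymbol x)-u^*|\qquad\text{for all }\boldsymbol x\in\mathcal F .$$
Suppose that $d=\log c-u^*$ satisfies $|d|\le\theta/4$. Then $|\psi'(d)|=|e^d-1|<\theta/2$. By the convexity of $\psi$,
$$h(c,\boldsymbol x^*)-h(c,\boldsymbol x)\ge\lambda\Big(\frac\theta2-|\psi'(d)|\Big)\,|\mathsf{Util}(\boldsymbol x)-u^*| .$$
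The right side is positive unless $\mathsf{Util}(\boldsymbol x)=u^*$. Therefore $\mathsf{Util}(\boldsymbol x(c))=u^*$ whenever $|\log c-u^*|\le\theta/4$.

Now suppose that an interval is split in a round with $\omega_k\le\theta/10$. Apply Lemma 4.3 with $\eta=\theta$ and $\boldsymbol x^-=\boldsymbol x^+=\boldsymbol x^*$. The logarithms of both endpoints are within $\theta/200+\theta/5<\theta/4$ of $u^*$, so rule 1 discards the interval, a contradiction. Splits thus occur only when $2^k<10/\theta=40K/\delta$, which holds in at most $\lceil\log_2(40K/\delta)\rceil$ rounds. ■

Because the bound grows only like $\delta^{-1/2}\log(1/\delta)$, it also controls the mean.

**Corollary 4.5 (Random Weight)** *Fix any instance. If $\log\lambda$ is random with density at most $\phi$, where $\phi\ge1$, then*
$$\mathbb E[N(\lambda)]=O\big(\Delta+\sqrt{\phi\Delta}\,\log(2\phi K)\big)=O\big(\sqrt{\phi n}\,(n+\log\phi)\big).$$

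*Proof:* Let $f(\delta)$ be the bound in Theorem 4.1 and let $\delta_i=2^{-i}/\phi$. Then $\mathbb P\{N(\lambda)>f(\delta_i)\}\le2^{-i}$, so $\mathbb E[N(\lambda)]\le f(\delta_0)+\sum_{i\ge0}2^{-i}f(\delta_{i+1})$. The first bound follows because $\sum_i(i+1)2^{-i/2}$ converges. The second uses $\Delta\le2n+1$ and $K\le2^n$. ■

We close this section by converting the count into running time. For rational data and rational $\lambda$, the LPs in round $k$ have size polynomial in $k$ and the input size. Every comparison asks for the sign of $y-\log y'$, where $y$ and $y'>0$ are rationals of similarly bounded size. Suppose that these rationals have at most $\ell$ bits and $y'\ne1$. Theorem 1 of Nesterenko and Waldschmidt (1996), specialized to rationals, gives $|y-\log y'|\ge\exp(-O(\ell^2))$. Polynomial precision therefore decides every comparison. For $\lambda\notin E_\delta$, the running time is polynomial in the input size and $1/\delta$.

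## 5. Guarantees for Every Weight

A given weight may lie in $E_\delta$. In the next theorem, we show that a deterministic algorithm can always find a nearby weight for which it solves the problem exactly. Scaling $v_0,\dots,v_n$ by a common factor changes nothing, so rational preference weights can be taken to be integers.

**Theorem 5.1 (Exact Solution for a Nearby Weight)** *Let $v_0,\dots,v_n$ be integers with sum $S$. For every $\lambda_0>0$ and $\delta\in(0,1]$, a deterministic algorithm finds a weight $\lambda'\in[\lambda_0,(1+\delta)\lambda_0]$ and an optimal assortment for $\lambda'$ using $O(\sqrt{D/\delta}\,\log^2S)$ candidates. For rational inputs, its running time is polynomial in the input size and $1/\delta$.*

*Proof:* Let $T=\lceil\log_2(3DS)\rceil$. Since $D\le1+\log_2S$, we have $\max\{D,2\}\le T=O(\log S)$. We maintain an interval $I$ of weights and an interval $W$ of utilities with the following property: every assortment that is optimal for some weight in $I$ has its utility in $W$. Initially, $I=[\lambda_0,(1+\delta)\lambda_0]$ and $W=[0,D]$. We repeat the following step $T$ times.

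Let $\lambda$ and $w$ be the midpoints of $I$ and $W$, and put
$$\eta=\frac{|I|}{2T},\qquad\epsilon=\frac{|I|\,|W|}{4T^2},\qquad p=\sqrt{\epsilon/\lambda}\le1 .$$
Choose at most $2+|W|/p$ positive rationals whose logarithms come within $p$ of every point of $W$. For example, take a grid of spacing $p$ and round with logarithmic error at most $p/2$. Compute their candidates for the weight $\lambda$, and let $\widehat{\boldsymbol x}$ be the best one. By Lemma 3.1 and (1), $\mathsf{Obj}_\lambda(\widehat{\boldsymbol x})\ge Z_\lambda-\epsilon$.

- If $\mathsf{Util}(\widehat{\boldsymbol x})\le w$, replace $I$ by $I\cap(-\infty,\lambda-\eta]$ and $W$ by $W\cap(-\infty,w+\epsilon/\eta]$.
- Otherwise, replace $I$ by $I\cap[\lambda+\eta,\infty)$ and $W$ by $W\cap[w-\epsilon/\eta,\infty)$.

By Lemma 3.3, the property is preserved.

Each step multiplies $|I|$ by $\frac12(1-\frac1T)$ and $|W|$ by $\frac12(1+\frac1T)$. Since $\big(\frac{T+1}{T-1}\big)^T\le9$, we always have $|W|/|I|\le9D/(\delta\lambda_0)$. As $\lambda\le2\lambda_0$, the number of candidates in one step is at most
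$$2+2T\sqrt{\lambda|W|/|I|}\le2+9T\sqrt{D/\delta}.$$

After $T$ steps, $|W|\le eD2^{-T}<1/S$. Every utility has the form $\log(j/v_0)$ with $j\in\{1,\dots,S\}$, and two such numbers differ by more than $1/S$. So exactly one of them lies in $W$, and we find it by binary search. It is the optimal utility for every $\lambda'\in I$. By Lemma 3.1, the candidate at $a=j/v_0$ for the midpoint $\lambda'$ of $I$ is optimal for $\lambda'$.

For rational inputs, all endpoints and grid points can be kept to polynomial size, and comparisons are handled as at the end of Section 4. ■

The resulting assortment $\boldsymbol x$ satisfies $(1+\delta)\,\mathsf{Obj}_{\lambda_0}(\boldsymbol x)\ge Z_{\lambda'}\ge Z_{\lambda_0}$. It is thus near-optimal for $\lambda_0$, and it also lies exactly on the efficient frontier.

If near-optimality is all that we need, a fixed grid suffices. Let $v_{\min}$ and $v_{\max}$ be the smallest and largest preference weights of the products. Theorem 6.2 of Sumida et al. (2021) obtains a $1/(1+\rho)$-approximation from $O(\rho^{-1}\log(nv_{\max}/v_{\min}))$ candidates.

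**Proposition 5.2 (Approximation Scheme)** *For every $\lambda>0$ and $\rho\in(0,1]$, we can find an assortment of value at least $Z_\lambda/(1+\rho)$ using at most $1+2\sqrt{\rho^{-1}\log(nv_{\max}/v_{\min})}$ candidates.*

*Proof:* An optimal assortment is nonempty, so its utility $u^*$ lies between $\underline u=\log(1+v_{\min}/v_0)$ and $\overline u=\log(1+nv_{\max}/v_0)$. Use the candidates $\boldsymbol x(e^{s})$ for all $s=(\sqrt{\underline u}+j\sqrt\rho/2)^2\le\overline u$ with $j=0,1,\dots$. The count follows from
$$\sqrt{\overline u}-\sqrt{\underline u}\le\sqrt{\overline u-\underline u}\le\sqrt{\log(nv_{\max}/v_{\min})}.$$
The largest grid point $s\le u^*$ satisfies $u^*-s=(\sqrt{u^*}-\sqrt s)(\sqrt{u^*}+\sqrt s)\le\sqrt{\rho u^*}$. By Lemma 3.1 and (1), its candidate has value at least $Z_\lambda-\lambda\rho u^*/2$. Since $\lambda u^*\le Z_\lambda$, this value is at least $(1-\rho/2)Z_\lambda\ge Z_\lambda/(1+\rho)$. ■

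## 6. Lower Bound on the Number of Candidate Assortments

A *candidate-based algorithm* is given only $\lambda$ and $\overline V$, and it can make two types of queries:

- choose $\alpha\in\mathbb R$ and ask for a maximizer of $\mathsf{Rev}(\boldsymbol x;\boldsymbol r+\alpha\boldsymbol e)$ over $\mathcal F$;
- choose $\gamma\in\mathbb R$ and ask for a maximizer of $\sum_i(r_i-\gamma)v_ix_i$ over $\mathcal F$.

In each case, it observes $(\mathsf{Rev}(\boldsymbol x;\boldsymbol r),\mathsf{Util}(\boldsymbol x))$ for the maximizer of smallest utility. It must output this pair for an optimal assortment on every instance. The second type of query is the LP of Sumida et al. (2021). With $\mathcal J=\{0,\dots,D-1\}$, the algorithm of Section 4 is candidate-based, and Theorem 4.1 holds for it with $D$ in place of $\Delta$.

**Theorem 6.1 (Tightness)** *Let $U\ge1$ and $0<\delta\le1/(512U)$, and let $K\ge2U/\delta$ be an integer. There is an instance with $K$ pieces and $D\le3U$ on which every candidate-based algorithm makes at least $\frac1{68}\sqrt{U/\delta}\,\log K$ queries for every $\lambda\in[1,1+4\delta]$.*

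The interval $[1,1+4\delta]$ has logarithmic measure greater than $\delta$. Also, $U\le1/\delta\le K$, so our upper bound is $O(\sqrt{U/\delta}\,\log K)$ in this range. The two bounds agree up to a constant factor.

*Proof:* Let $p=U/K$, $\kappa=8\delta/U$ and $\beta=4\sqrt\kappa\le1/(2U)$. The function $g(u)=2U-u-\kappa u^2/2$ is positive on $[0,U]$. Take $v_0=1$ and $K$ products, exactly one of which must be offered. Setting $v_i=e^{ip}-1$ and $r_i=g(ip)(1+v_i)/v_i$, product $i$ yields utility $ip$ and expected revenue $g(ip)$. It is the unique optimum for the weight $1+\kappa ip$, so there are $K$ pieces. Moreover, $D\le1+U/\log2\le3U$.

Fix $\lambda\in[1,1+4\delta]$. With $\widehat u=(\lambda-1)/\kappa\in[0,U/2]$ and a constant $\widehat Z$, we have
$$g(u)+\lambda u=\widehat Z-\kappa(u-\widehat u)^2/2 .$$
Take any $d\in[p/\sqrt\kappa,\,U/4]$ and let $w=\widehat u+d$. Form an enlarged instance by adding one product with utility $w$ and expected revenue $\widehat Z+\lambda p^2-\lambda w\ge g(w)$. Its objective value is $\widehat Z+\lambda p^2$, so it is the unique optimum of the enlarged instance. The value of $\overline V$ is unchanged.

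We show that few queries can detect this product. Let $s=w\pm\beta d$, which lies in $(0,U]$. Some original product has utility $u\in[s,s+p]$. Since $\beta\le1/2$ and $p\le\sqrt\kappa\,d\le d/8$, we have $0\le u-\widehat u\le2d$. By (1), the value of $h(e^s,\cdot)$ at this product is at least
$$\widehat Z-2\kappa d^2-\lambda p^2/2\ \ge\ \widehat Z-\tfrac52\lambda\kappa d^2 .$$
Since $\beta d\le1$, the value at the new product is at most
$$\widehat Z+\lambda p^2-\lambda\beta^2d^2/3\ \le\ \widehat Z-\tfrac{13}3\lambda\kappa d^2 .$$
So the new product is not a maximizer for $\alpha=\lambda e^{w\pm\beta d}$. It is a maximizer for $\alpha=\lambda e^w$ by Lemma 3.1. Adjusted revenues are affine in $\alpha$, so the values of $\alpha$ for which it is a maximizer form an interval. This interval lies inside the window
$$\big(\lambda e^{\widehat u+(1-\beta)d},\ \lambda e^{\widehat u+(1+\beta)d}\big).$$

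Queries of the second type reduce to the first. We have the identity
$$(1+V(\boldsymbol x))\big(\mathsf{Rev}(\boldsymbol x;\boldsymbol r+\alpha\boldsymbol e)-\alpha-\gamma\big)=\sum_i(r_i-\gamma)v_ix_i-\alpha-\gamma .$$
Given $\gamma$, choose $\alpha$ so that the right side has maximum zero on the original instance. Then the new product is a maximizer for $\gamma$ exactly when it is a maximizer for this $\alpha$. We identify the query $\gamma$ with this $\alpha$, which does not depend on $d$.

If the algorithm makes no query in the window on the original instance, then it receives the same answers on the enlarged instance and errs there. Hence it must query every window. Since $(1+\beta)/(1-\beta)\le e^{3\beta}$, the values $d=(p/\sqrt\kappa)\,e^{3\beta j}\le U/4$ for $j=0,1,\dots$ give disjoint windows. Using $K\ge16/\kappa$, their number is at least
$$\frac{\log(K\sqrt\kappa/4)}{12\sqrt\kappa}\ge\frac{\log K}{24\sqrt\kappa}\ge\frac1{68}\sqrt{U/\delta}\,\log K. \qquad ■$$

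## 7. Computational Complexity

Theorem 6.1 restricts how an algorithm accesses the instance. In the next theorem, we show that the problem is hard without any such restriction.

**Theorem 7.1 (Hardness)** *The* Revenue-Utility *problem with totally unimodular constraints is NP-hard, even if $\lambda=1$, $D=2$, all revenues lie in $[0,4]$, and each constraint allows at most two out of three given products. Moreover, under the exponential time hypothesis, there is a constant $\tau>0$ such that no deterministic algorithm performs the task in Theorem 5.1 in time $\delta^{-\tau}$ times a polynomial in the input size.*

*Proof:* We reduce from the maximum independent set problem on a graph with vertices $1,\dots,k$ and adjacency matrix $(g_{ij})$, where $k\ge2$. We first build a quadratic problem and then express it through revenues and preference weights.

*A quadratic problem.* Use binary variables $x_i$ and $y_i$ for each vertex and $z_{ij}$ for each ordered pair $i\ne j$. Collect them in a vector $\boldsymbol\xi$ and impose
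$$x_i+y_j+z_{ij}\le2\qquad\text{for all }i\ne j.\tag{4}$$
The constraint matrix is the edge-vertex incidence matrix of a bipartite graph with an identity matrix appended, so it is totally unimodular.

Let $w_i=k4^i$, $X=\sum_iw_ix_i$, $Y=\sum_iw_iy_i$ and $c_{ij}=4w_iw_j+g_{ij}$. Define the integer vector $\boldsymbol c$ and the integer-valued function $Q$ by
$$\boldsymbol c^\top\boldsymbol\xi=\sum_i\big[(1-2w_i^2)x_i-2w_i^2y_i\big]+\sum_{i\ne j}c_{ij}z_{ij},\qquad Q(\boldsymbol\xi)=(X+Y)^2+\boldsymbol c^\top\boldsymbol\xi .$$
Since $c_{ij}>0$, a maximizer of $Q$ subject to (4) has $z_{ij}=1-x_iy_j$. Substituting these values gives
$$Q(\boldsymbol\xi)-\sum_{i\ne j}c_{ij}=\Big[(X-Y)^2-2\sum_iw_i^2(x_i-y_i)^2\Big]+\Big[\sum_ix_i-\sum_{i\ne j}g_{ij}x_iy_j\Big].\tag{5}$$

If $\boldsymbol x\ne\boldsymbol y$, let $i$ be the largest index at which they differ. Then $|X-Y|\le\frac43w_i$, so the first bracket is at most $-\frac29w_i^2\le-k$, and (5) is at most zero.

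If $\boldsymbol x=\boldsymbol y$, then (5) is the number of selected vertices minus twice the number of edges among them. Dropping an endpoint of such an edge increases this value, and a single vertex gives the value one. Thus, in every maximizer of $Q$, the vector $\boldsymbol x$ describes a maximum independent set.

*An assortment problem.* Let $C=\|\boldsymbol c\|_1+2\sum_iw_i$ and $\epsilon=1/(50C^3)$. Set $v_0=1/2$. Create one product for each coordinate of $\boldsymbol\xi$ and one unconstrained anchor product, as follows.

| Product | Preference weight | Revenue |
|---|---|---|
| $x_i$ | $\epsilon w_i$ | $1-\epsilon w_i+\epsilon/(2w_i)$ |
| $y_i$ | $\epsilon w_i$ | $1-\epsilon w_i$ |
| $z_{ij}$ | $\epsilon^2c_{ij}/2$ | $2$ |
| anchor | $1/2$ | $4$ |

All numbers have $O(k)$ bits, and all revenues other than that of the anchor lie in $[0,2]$. Let $\nu$ be the total preference weight of the offered products other than the anchor. Then
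$$0\le\nu-\epsilon(X+Y)\le\epsilon^2C/2,\qquad\nu\le2\epsilon C\le1/25,$$
and the sum of revenue times preference weight over these products is $\nu+\frac{\epsilon^2}2\boldsymbol c^\top\boldsymbol\xi$. In particular, $2\le1+\overline V<4$, so $D=2$.

Fix any $\lambda\in[1,1+\epsilon^2]$. Without the anchor, the objective value is at most $4\nu+2\lambda\nu<1$, whereas the anchor alone yields more than $2$. So every optimal assortment offers the anchor. With the anchor,
$$\mathsf{Obj}_\lambda=1+\frac{1+\frac{\epsilon^2}2\boldsymbol c^\top\boldsymbol\xi}{1+\nu}+\lambda\log2+\lambda\log(1+\nu).$$
The derivative of $\frac1{1+\nu}+\log(1+\nu)$ is $\nu/(1+\nu)^2$, which is within $2\nu^2$ of $\nu$. This fact and the bounds on $\nu$ give
$$\Big|\frac1{1+\nu}+\log(1+\nu)-1-\frac{\nu^2}2\Big|\le\frac{16}3\epsilon^3C^3,\qquad\frac{|\nu^2-\epsilon^2(X+Y)^2|}2\le\epsilon^3C^2,$$
$$\frac{\epsilon^2}2\,|\boldsymbol c^\top\boldsymbol\xi|\,\frac{\nu}{1+\nu}\le\epsilon^3C^2,\qquad(\lambda-1)\log(1+\nu)\le2\epsilon^3C .$$
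Adding the four errors, we obtain
$$\Big|\mathsf{Obj}_\lambda-2-\lambda\log2-\frac{\epsilon^2}2\,Q(\boldsymbol\xi)\Big|\le10\,\epsilon^3C^3=\frac{\epsilon^2}5 .$$
Since $Q$ is integer-valued and $\frac25<\frac12$, every optimal assortment maximizes $Q$ and so reveals a maximum independent set. Taking $\lambda=1$ proves NP-hardness.

The argument covers every weight in $[1,1+\epsilon^2]$. Hence the task in Theorem 5.1, with $\lambda_0=1$ and $\delta=\epsilon^2$, also yields a maximum independent set. Here $1/\delta\le2^{C_0k}$ for an absolute constant $C_0$. Under the exponential time hypothesis, there is $s>0$ such that no algorithm finds a maximum independent set in time $O(2^{sk})$ (Impagliazzo et al. 2001). The last claim follows with $\tau=s/(2C_0)$. ■

## 8. Conclusion

The revenue-utility problem with totally unimodular constraints is NP-hard, but on each instance the difficulty is confined to a small set of weights. Outside that set, the number of candidates grows only logarithmically with the size of the efficient frontier.

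Apart from the construction of $\mathcal J$, the proof of Theorem 4.1 uses one property of the choice model: the expected utility is minus the logarithm of the no-purchase probability. The theorem therefore holds, with $D$ in place of $\Delta$, for any such model and any finite feasible set, counting one expected revenue maximization per candidate. The nested logit model has this property when the no-purchase option lies outside the nests. Davis et al. (2014) solve its unconstrained revenue problem efficiently when the dissimilarity parameters are at most one.

Our reduction uses overlapping cardinality constraints. It does not settle the complexity at a prescribed weight for special structures, such as the assignment constraints that model display locations. A computational study of the adaptive algorithm is another direction for future work.
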